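\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Estimating location mixtures with unknown noise\\ via maximal deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

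\begin{document}
\maketitle

\begin{abstract}
The method of moments estimates finite location mixtures at the optimal rate when the noise is a given Gaussian. Much less is known when the noise is not given. To our knowledge, identifiability under unknown symmetric noise has been settled only for up to three components, and the optimal rate for separated clusters has been open even for Gaussian noise of unknown variance.

We consider mixing distributions with between two and $k$ atoms in a bounded interval. We assume that one atom is isolated, and that this atom and the two extreme atoms have weights bounded below. Convex programming then estimates the moments of the mixing distribution at rate $n^{-1/2}$ in two nonparametric models. The first allows symmetric noise with no density or moments, and the result holds near any mixing distribution that satisfies a generic asymmetry condition. The second allows centered light-tailed noise whose Laplace transform stays away from zero on a sufficiently large disc. With $k_0\ge2$ separated clusters we obtain the Wasserstein rate $n^{-1/(4(k-k_0)+2)}$, which is optimal even for known Gaussian noise. An isolated atom always exists if $k<2k_0$. If $k\ge 2k_0$ and none is assumed, uniformly consistent estimation is impossible. For symmetric noise we also prove generic identifiability for every $k$, and show that, locally at almost every configuration, $k\ge2$ components at scale $\lambda$ have sample complexity of order $\lambda^{-(8k-6)}$. Finally, for Gaussian noise of unknown variance and $k_0\ge2$ clusters with weights bounded below and separation $\gamma\gtrsim n^{-1/(4k)}$, we find the optimal rates in $n$ and $\gamma$ for the mixing distribution and the variance.
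\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Location mixture model}
We observe $n$ independent copies of
\begin{equation}\label{eq:model}
X=U+Z,\qquad U\sim\nu=\sum_i w_i\delta_{x_i},\qquad Z\sim F,
\end{equation}
where $U$ and $Z$ are independent. The mixing distribution $\nu$ belongs to the set $\cP_k$ of distributions on $[-1,1]$ with at most $k$ atoms. We want to estimate it in the Wasserstein distance $W_1$.

If $F$ is a known Gaussian, the minimax rate is $n^{-1/(4k-2)}$ \cite{HK,WY}. It improves when the atoms form clusters in the following sense, taken from \cite{WY}.

\begin{definition}
The class $\cC=\cC(k,k_0,\gamma,\omega)$ consists of those $\nu\in\cP_k$ whose atoms can be divided into $k_0$ groups, each of mass at least $\omega$, so that atoms in different groups are at least $\gamma$ apart.
\end{definition}

Throughout, $\gamma,\omega\in(0,1]$ and
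\[
s=k-k_0+1,\qquad q=\lfloor k/k_0\rfloor .
\]
Thus every cluster has at most $s$ atoms, and some cluster has at most $q$. Over $\cC$ the optimal rate is $n^{-1/(4s-2)}$ \cite{HK}. Wu and Yang \cite{WY} attain it with their denoised method of moments, which subtracts the contribution of the noise from the empirical moments, projects the result on the moment space, and applies Gauss quadrature.

In applications $F$ is rarely known. A single unknown parameter, the variance, already slows the worst-case rate to $n^{-1/(4k)}$. Over $\cC$, Wu and Yang prove the upper bound $n^{-1/(4s)}$ for this case and leave the optimal rate open. One might expect every further unknown feature of $F$ to cost more. This paper identifies conditions under which an infinite-dimensional unknown $F$ leaves the rate unchanged. We use two noise models.

\begin{itemize}
\item \textbf{Symmetric noise.} For $B\ge1$, the class $\cS(B)$ consists of all $F$ that are symmetric about zero and satisfy $\Prob[|Z|>B]\le1/8$. Every symmetric distribution belongs to $\cS(B)$ for some $B$.
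\item \textbf{Zero-free noise.} Write $M_F(z)=\E e^{zZ}$. For $R,L\ge1$, the class $\cZ(R,L)$ consists of all $F$ with
\[
\E Z=0,\qquad \E e^{R|Z|}\le L,\qquad |M_F(z)|\ge 1/L\quad\text{for all complex }|z|\le R .
\]
Given $R$, any centered infinitely divisible law with all exponential moments belongs to this class for large $L$. So do its centered perturbations that are small in total variation weighted by $e^{R|x|}$. In particular, no symmetry or other shape constraint is imposed.
\end{itemize}

\subsection{Failure of the method of moments under unknown noise}
The cumulants of $X$ are the sums of those of $U$ and $Z$. An estimator that treats the noise as Gaussian attributes all higher cumulants of $Z$ to $U$, and this bias does not vanish as $n$ grows. Treating the cumulants of $Z$ as parameters does not obviously help, since each new equation brings a new unknown. Some of this ambiguity affects every method.

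\begin{example}\label{ex:fail}
Let $b_h=\frac12(\delta_{-h}+\delta_h)$ and let $\nu_0$ have $k_0$ atoms. Then
\[
(\nu_0*b_h)*N(0,1)=\nu_0*\bigl(b_h*N(0,1)\bigr).
\]
For small $h$, and large $B$ and $L$, both noise laws belong to both models. So we cannot tell whether every atom of $\nu_0$ has been split in two.

Next let the atoms of $\nu_0$ be equally spaced with spacing $h$, and replace $b_h$ by $(1-t)\delta_0+tb_h$ with $t$ small. Convolution with this measure changes the weights and adds one light atom at each end. It too can be absorbed in the noise.
\end{example}

The two conditions below exclude these two constructions.

\begin{definition}\label{def:anchor}
The class $\cA=\cA(k,\gamma,\omega)$ consists of those $\nu\in\cP_k$ with at least two atoms such that
\begin{enumerate}
\item[(i)] some atom of weight at least $\omega$ is at distance at least $\gamma$ from all the others;
\item[(ii)] the smallest and the largest atoms have weight at least $\omega$.
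\end{enumerate}
\end{definition}

The class $\cA$ is compact in $W_1$. All atoms but the isolated one may be arbitrarily close to each other, and those not named in the definition may be arbitrarily light. The distance $\gamma$ may be far below the noise level, so the samples cannot in general be clustered.

Symmetric noise has one more ambiguity, because it can absorb a symmetric $\nu$ entirely. We call $\nu$ \emph{reflection-free} if there is no $z\in\bbC$ with $M_\nu(z)=M_\nu(-z)=0$. Theorem~\ref{thm:ident} shows that this condition is generic.

\subsection{Main results}
Our estimator, \emph{maximal deconvolution}, attributes as much of the dispersion of the data as possible to the noise. Among all distributions compatible with the data, atomic or not, it first finds the shortest possible support. It then minimizes the second moment on a slightly larger interval. Both steps reduce to convex programs whose size does not depend on $k$.

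We fix a confidence parameter $\delta\in(0,1/4]$, on which constants may depend. The \emph{minimax error} over a model is the infimum of all $r$ such that some estimator has loss at most $r$ with probability at least $1-\delta$ at every point of the model.

\begin{theorem}[Moments at the parametric rate]\label{thm:moments}
Let $(\cK,\cF)$ be one of the following pairs.
\begin{itemize}
\item[\rm(S)] $\cF=\cS(B)$ and $\cK=\{\nu\in\cA:W_1(\nu,\nu_0)\le r\}$, where $\nu_0\in\cA$ is reflection-free and $r>0$ is small enough in terms of $\nu_0,k,\gamma,\omega,B$.
\item[\rm(Z)] $\cF=\cZ(R,L)$ and $\cK=\cA$, where $R$ is large enough in terms of $k,\gamma,\omega$.
\end{itemize}
There is a constant $C=C(\cK,\cF,\delta)$ such that, for all $\nu\in\cK$ and $F\in\cF$, the output $\hat\pi$ of Algorithm~\ref{algo:main} satisfies
\[
\max_{j\le2k}|m_j(\hat\pi)-m_j(\nu)|\le Cn^{-1/2}
\]
with probability at least $1-\delta$. Here $m_j$ denotes the $j$th moment. The only inputs besides the data are $\gamma$, $\delta$ and, in case {\rm(Z)}, $R$ and $L$.
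\end{theorem}

This is the order of accuracy that the denoised method of moments obtains from knowing $F$. It yields the same rates for $\nu$.

\begin{theorem}[Optimal adaptive rates]\label{thm:rates}
Let $2\le k_0\le k$, and let $(\cK,\cF)$ be as in Theorem~\ref{thm:moments}.
\begin{enumerate}
\item[\rm(a)] For $\nu\in\cK\cap\cC$ and $F\in\cF$, the $k$-point Gauss quadrature $\hat\nu$ of $\hat\pi$ satisfies
\[
W_1(\hat\nu,\nu)\le Cn^{-\frac1{4(k-k_0)+2}}
\]
with probability at least $1-\delta$.
\end{enumerate}
Now let $\nu_0$ have exactly $k_0$ atoms, all in $(-1,1)$, with gaps larger than $\gamma$ and weights at least $4^k\omega$. In case {\rm(S)}, suppose that $\nu_0$ is the center of $\cK$ and that $B\ge4$. In case {\rm(Z)}, suppose that $L$ is large enough in terms of $R$.
\begin{enumerate}
\item[\rm(b)] The rate in {\rm(a)} is minimax optimal over $\cK\cap\cC$, even if $F=N(0,1)$ is known.
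\item[\rm(c)] Let $k\ge2k_0$ and $r'>0$. Consider all $F\in\cF$ and all $\nu\in\cC$ with $W_1(\nu,\nu_0)\le r'$ and with every weight at least $\omega$. The minimax $W_1$ error over this model does not tend to zero.
\end{enumerate}
\end{theorem}

If $k<2k_0$, some cluster is a single atom, so condition (i) of Definition~\ref{def:anchor} holds on all of $\cC$. For separated clusters with heavy extreme atoms there is therefore a sharp threshold in both settings. When $k<2k_0$ the unknown noise does not change the rate. When $k\ge2k_0$ it prevents uniformly consistent estimation.

The next result shows that the asymmetry condition in (S) is mild. It also settles generic identifiability under symmetric noise, which was known for $k\le3$ \cite{BMV,HWH}.

\begin{theorem}[Identifiability]\label{thm:ident}
Let $k\ge2$.
\begin{enumerate}
\item[\rm(a)] For any $k$ distinct atoms, $\nu$ is reflection-free for almost every weight vector. It is reflection-free whenever an extreme atom has weight above $1/2$.
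\item[\rm(b)] In the $(2k-1)$-dimensional space of distributions on $\bbR$ with exactly $k$ atoms, every $\nu$ outside a semialgebraic set of dimension at most $2k-2$ has the following property. If $F$ and $F'$ are symmetric about zero, $\nu'$ has at most $k$ atoms, and $\nu*F=\nu'*F'$, then $\nu'=\nu$ and $F'=F$.
\end{enumerate}
\end{theorem}

So far the separation has been fixed. The last two theorems let it shrink, and then unknown noise does have a cost. The first closes the gap left in \cite{WY}. It needs neither condition of Definition~\ref{def:anchor}.

\begin{theorem}[Unknown variance]\label{thm:variance}
Let $2\le k_0\le k$, $\nu\in\cC$, and $F=N(0,\sigma^2)$ with $\sigma\in(0,2]$ unknown. There are $c,C>0$, depending only on $k,\omega,\delta$, such that if $n^{-1/2}\le c\gamma^{2k}$, then Lindsay's estimator \cite{Lindsay} satisfies
\[
W_1(\hat\nu,\nu)\le C\Bigl(\frac{n^{-1/2}}{\gamma^{2k_0-1}}\Bigr)^{\frac1{2s-1}},
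\qquad
|\hat\sigma^2-\sigma^2|\le C\Bigl(\frac{n^{-1/2}}{\gamma^{2(k-q)}}\Bigr)^{\frac1q}
\]
with probability at least $1-\delta$. If also $\gamma$ and $\omega$ are below a constant depending on $k$, both bounds are minimax optimal up to factors independent of $n$ and $\gamma$.
\end{theorem}

Thus two separated clusters suffice to restore the known-variance exponent of $n$. The rate for $\nu$ is set by the largest cluster, and the rate $n^{-1/(2\lfloor k/k_0\rfloor)}$ for the variance is set by the smallest.

Write $\nu^\lambda$ for the law of $\lambda U$ when $U\sim\nu$.

\begin{theorem}[Small scales under symmetric noise]\label{thm:scale}
Let $k\ge2$ and $B\ge4$. For almost every $\nu_0$ with exactly $k$ atoms in $(-1,1)$, every sufficiently small closed ball $\cN$ around $\nu_0$ in the space of weights and atoms has the following property. The minimax $W_1$ error over $\{\nu^\lambda:\nu\in\cN\}\times\cS(B)$ is of order
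\[
\lambda\min\bigl\{1,\ \lambda^{-(4k-3)}n^{-1/2}\bigr\},
\]
with constants independent of $n$ and of $\lambda\in(0,1]$.
\end{theorem}

Resolving $k$ components at scale $\lambda$ therefore takes about $\lambda^{-(8k-6)}$ samples under unknown symmetric noise. For Gaussian noise, $\lambda^{-(4k-2)}$ samples suffice if the variance is known and $\lambda^{-4k}$ if it is not \cite{WY}.

\subsection{Why an isolated atom?}
The Laplace transform of $X$ is the product $M_\nu M_F$. In both noise models, any distribution $\pi$ compatible with the data must have a transform that nearly vanishes at the complex zeros of $M_\nu$. This requirement is linear in $\pi$, which is why the estimator is convex. Its exact solutions have the form $\pi=\nu*S$, where $S$ need not be positive.

Restricting the support of $\pi$ confines $S$ to a short interval. Near the isolated atom, $\pi$ is then a single copy of $S$, so $S$ must be positive. Convolution with a positive $S$ can only increase the variance, so the least dispersed solution is $\nu$ itself. Proposition~\ref{prop:blind} turns this observation into a linear error bound that holds uniformly as the other atoms collide.

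\subsection{Related work}

\paragraph{Gaussian noise.}
The study of optimal rates for mixing distributions goes back to Chen \cite{Chen} and Heinrich and Kahn \cite{HK}. Our proof of Proposition~\ref{prop:blind} uses their device of taking limits of normalized differences. From Wu and Yang \cite{WY} we take the plan of comparing moments and then applying quadrature, as well as the use of Gauss quadrature in lower bounds. Removing the largest possible Gaussian component is Lindsay's idea \cite{Lindsay}. Later work treats high dimensions \cite{DWYZ}, an unknown common covariance \cite{Bui}, and unequal covariances \cite{Cov}. The role of separation is studied in \cite{NLRH,Sep}. The latter includes a bound of order $n^{-1/2}\gamma^{-3}$, which is the form that the first bound of Theorem~\ref{thm:variance} takes for $k=k_0=2$.

\paragraph{Symmetric noise.}
Bordes, Mottelet and Vandekerkhove \cite{BMV} treat two components. Hunter, Wang and Hettmansperger \cite{HWH} reduce identifiability to the symmetry of a convolution and describe the identifiable cases for $k\le3$. Butucea and Vandekerkhove \cite{BV} obtain the parametric rate for a fixed two-component mixture from a Fourier contrast close to ours. These estimators optimize non-convex criteria over weights and locations.

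The closest methodological precedent is due to Delaigle and Hall \cite{DH}. For nonparametric deconvolution under symmetric noise, they propose the distribution of least variance that matches the empirical phase function. The second step of our algorithm is this idea, restricted to an estimated interval. The reflection-free condition is the analogue of the condition under which Hayes, Lim and Oppenheim \cite{HLO} recover a finite sequence from its Fourier phase. What we add is the uniform $n^{-1/2}$ stability of these principles for finite mixtures, and the rates and threshold that follow.

\paragraph{Other unknown noise.}
Separating a convolution through the zeros of its transform is an old idea in imaging \cite{LB}. Balabdaoui and Butucea \cite{BB} prove identifiability for all $k$ for P\'olya frequency noise, whose transform has no zeros. Schwarz and Van Bellegem \cite{SVB} use a gap in the support of the signal to identify the variance of Gaussian noise. Dependence between observations or between coordinates can also identify the noise \cite{GR,GLL}, but neither is available in \eqref{eq:model}.

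\subsection{Notations}
For a measure or a compactly supported generalized function (Schwartz distribution) $\pi$, we write $\pi(f)$ for its action on $f$. We put $m_j(\pi)=\pi(x^j)$, $M_\pi(z)=\pi(e^{zx})$ and $\varphi_\pi(t)=M_\pi(\mathrm it)$. The reflection of $\pi$ about zero is $\check\pi$, and $\kappa_j(\pi)$ is its $j$th cumulant. The \emph{hull} of $\pi$ is the convex hull of its support. The variable $G$ is standard normal. Positive constants $c,C$ may change from line to line.

\subsection{Organization}
Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:compare} states two moment comparison theorems. Section~\ref{sec:est} derives the upper bounds, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:discuss} discusses limitations. Section~\ref{sec:proofs} proves the comparison theorems and Theorem~\ref{thm:ident}.

\section{Preliminaries}\label{sec:prelim}

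\subsection{Interpolation and Gauss quadrature}
Divided differences, with repeated nodes allowed, satisfy $\|f[t_0,\dots,t_j]\|\le\sup\|f^{(j)}\|/j!$. The supremum is over the hull of the nodes, and $f$ may be vector-valued. For a 1-Lipschitz $f$ and $0<h\le1$, convolution with a smooth bump supported on $[-h,h]$ gives a function $f_h$ with
\begin{equation}\label{eq:mollify}
|f_h-f|\le h,\qquad |f_h^{(j)}|\le C_jh^{1-j}\quad(j\ge1).
\end{equation}
Recall that $W_1(\pi,\nu)$ is the supremum of $\pi(f)-\nu(f)$ over 1-Lipschitz $f$. The following lemma is a version of a comparison theorem of \cite{WY}; see also \cite[Appendix A.1]{Bui}.

\begin{lemma}\label{lem:smooth}
Let $\nu$ have at most $k$ atoms, all in $[-K,K]$. Let $\pi$ be any distribution with a finite $2k$th moment, and put $d=\max_{j\le2k}|m_j(\pi)-m_j(\nu)|$. Let $I$ be the hull of $\pi+\nu$. List every atom of $\nu$ twice, and call a list of nodes admissible if it consists of a sublist of this list and at most one further point of $I$. Then for $f\in C^{2k}(I)$ with bounded derivatives,
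\[
|\pi(f)-\nu(f)|\le C_{k,K}\,d\,\sup|f[t_0,\dots,t_j]|\le C_{k,K}\,d\max_{1\le j\le2k}\sup_I|f^{(j)}|,
\]
where the first supremum is over admissible lists with $1\le j\le2k$. If $d\le1$, then $W_1(\pi,\nu)\le C_{k,K}d^{1/(2k)}$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_\ell$ be the doubled list and $p_j(x)=\prod_{i\le j}(x-u_i)$. Newton's formula reads
\[
f(x)=f(u_1)+\sum_{j=1}^{\ell-1}f[u_1,\dots,u_{j+1}]\,p_j(x)+f[u_1,\dots,u_\ell,x]\,p_\ell(x).
\]
We have $|\pi(p_j)-\nu(p_j)|\le Cd$ for all $j\le\ell$. The polynomial $p_\ell$ is nonnegative and vanishes on the atoms of $\nu$, so $\pi(|p_\ell|)\le Cd$. This gives the first claim. For the last, use \eqref{eq:mollify} with $h=d^{1/(2k)}$.
\end{proof}

We use the following standard facts \cite{Gautschi}. Let $\mu$ have all moments and more than $k$ support points. Its $k$-point Gauss quadrature $\beta$ has $k$ atoms, lies in the hull of $\mu$, and shares the first $2k-1$ moments of $\mu$, which determine it. The monic polynomial $P_*$ of degree $k$ that vanishes on these atoms satisfies
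\begin{equation}\label{eq:gauss}
m_{2k}(\mu)-m_{2k}(\beta)=\mu(P_*^2)=\min\{\mu(P^2):P\text{ monic of degree }k\}.
\end{equation}
If $\mu$ has at most $k$ support points, we set $\beta=\mu$. Let $g$ be the $(k+1)$-point quadrature of $N(0,1)$. For a finitely supported $\alpha$, the first $2k$ moments of $\alpha*N(0,\tau^2)$ equal those of the compactly supported measure $\alpha*g^\tau$.

\subsection{Division of Laplace transforms}
The next lemma is a classical type of statement about division by an exponential sum. We prove it in Section~\ref{sec:pf-div}.

\begin{lemma}\label{lem:divide}
Let $\nu$ be a finitely supported distribution with hull $[a,b]$.
\begin{enumerate}
\item[\rm(i)] Let $\pi$ be a distribution on an interval of length at most $b-a$ with $m_1(\pi)=m_1(\nu)$. If $M_\pi/M_\nu$ is entire, then $\pi=\nu$.
\item[\rm(ii)] Let $\Delta$ be a generalized function supported on $[a-\eta,b+\eta]$, where $\eta\ge0$. If $M_\Delta/M_\nu$ is entire, then $\Delta=\nu*S$ for a generalized function $S$ supported on $[-\eta,\eta]$.
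\end{enumerate}
\end{lemma}

\section{Moment comparison theorems}\label{sec:compare}

When $F$ is unknown, the data do not directly control the moments of a candidate $\pi$. They control one of two weaker quantities, indexed by an integer $m$:
\begin{align*}
\text{(S)}\qquad \varrho_m(\nu,\pi)&=\Bigl(\frac1m\sum_{1\le j\le m/(2B)}\bigl[\im\bigl(\varphi_\nu\overline{\varphi_\pi}\bigr)(j/m)\bigr]^2\Bigr)^{1/2},\\
\text{(Z)}\qquad \varrho_m(\nu,\pi)&=|m_1(\pi)-m_1(\nu)|+\inf_H\sup_{|z|\le m}|M_\pi(z)-M_\nu(z)H(z)|.
\end{align*}
The infimum is over all functions $H$ holomorphic near the disc $|z|\le m$. Both quantities vanish for many $\pi\ne\nu$. Our main tool says that two one-sided conditions, on the support and on the second moment, remove this degeneracy.

\begin{prop}\label{prop:blind}
Let $\nu_0\in\cA$, and in case {\rm(S)} assume that it is reflection-free. There are $m_0,r,\eps_0,C>0$ with the following property. Let $m\ge m_0$ and $0<\eps\le\eps_0$. Let $\nu\in\cA$ have hull $[a,b]$ and satisfy $W_1(\nu,\nu_0)\le r$. Let $\pi$ be any distribution on $[-1,1]$ with $\varrho_m(\nu,\pi)\le\eps$.
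\begin{enumerate}
\item[\rm(a)] If $\pi$ is supported on $[a',b']$ and $b'-a'\le b-a+\eps$, then $|a'-a|\le\gamma/8$ and $|b'-b|\le\gamma/8$.
\item[\rm(b)] If $\pi$ is supported on $[a-\frac{3\gamma}8,b+\frac{3\gamma}8]$ and $m_2(\pi)\le m_2(\nu)+\eps$, then
\[
\max_{j\le2k}|m_j(\pi)-m_j(\nu)|\le C\eps .
\]
\end{enumerate}
\end{prop}

For Gaussian noise of unknown variance we have a quantitative comparison, which does not need an isolated atom.

\begin{prop}\label{prop:variance}
Let $2\le k_0\le k$ and $\tau\ge0$. Let $\alpha$ and $\beta$ be distributions with at most $k$ atoms, one of which belongs to $\cC$, and let $\beta$ be supported on $[-K,K]$. Suppose that the first $2k$ moments of $\alpha*N(0,\tau^2)$ and $\beta$ differ by at most $\eps$, and put $\zeta=\eps/\gamma^{2k}$. If $\zeta\le c$, then
\[
\tau^2\le C\gamma^2\zeta^{1/q},\qquad W_1(\alpha,\beta)\le C\gamma\,\zeta^{1/(2s-1)} .
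\]
The constants $c,C$ depend only on $k,\omega,K$.
\end{prop}

\section{Estimators and statistical guarantees}\label{sec:est}

\subsection{Unknown noise}
Let $n\ge2$, $N=\lceil\sqrt n\rceil$ and $J=\lceil\log_2n\rceil$. Put $\hat M(z)=\frac1n\sum_ie^{zX_i}$ and $\hat\varphi(t)=\hat M(\mathrm it)$, and let $\bar X$ be the sample mean. We measure the fit of a distribution $\pi$ by
\begin{align*}
\text{(S)}\qquad D_n(\pi)&=\Bigl(\frac1J\sum_{j=1}^J\bigl[\im\bigl(\hat\varphi\,\overline{\varphi_\pi}\bigr)(j/J)\bigr]^2\Bigr)^{1/2},\\
\text{(Z)}\qquad D_n(\pi)&=|m_1(\pi)-\bar X|+\min_V\|M_\pi-\hat MV\|_\circ .
\end{align*}
Here $\|\cdot\|_\circ$ is the root mean square on the circle $|z|=R/2$. The minimum is over real polynomials $V(z)=\sum_{j=0}^Jv_jz^j$ with $|v_j|\le LR^{-j}$. Such a polynomial stands in for $1/M_F$, and is bounded by $2L$ on the circle.

Call $\pi$ \emph{feasible} if it is supported on the grid $\{i/N:|i|\le N\}$ and $D_n(\pi)\le\eps_n=K_1(n\delta)^{-1/2}$. We take $K_1=2$ in case (S). In case (Z), $K_1$ is a constant depending only on $R$ and $L$, fixed in the proof below.

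\begin{algo}[Maximal deconvolution]\label{algo:main}\leavevmode
\begin{enumerate}
\item Find a shortest interval $[\hat a,\hat b]$ that supports a feasible distribution.
\item Among the feasible distributions on $[\hat a-\gamma/4,\hat b+\gamma/4]$, let $\hat\pi$ minimize $m_2(\pi)$.
\item Report $\hat\pi$ and, if $k$ is given, its $k$-point Gauss quadrature $\hat\nu$.
\end{enumerate}
If no distribution is feasible, report $\delta_0$.
\end{algo}

The expressions inside the norms are affine in $(\pi,V)$. Hence the first two steps consist of at most $O(n)$ second-order cone programs, each with $O(\sqrt n)$ variables.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
In case (S), take $m_0,r,\eps_0$ from Proposition~\ref{prop:blind}. In case (Z), cover the compact set $\cA$ by finitely many of the neighborhoods that the proposition provides. This gives constants $m_0,\eps_0,C$ valid on all of $\cA$, and we require $R\ge4m_0$. We may assume that $n$ is large, because otherwise the claim follows by increasing $C$.

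Let $\nu^\flat$ be obtained by rounding the atoms of $\nu$ to the grid, which moves each by at most $1/(2N)$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\nu^\flat\text{ is feasible, and every feasible }\pi\text{ has }\varrho_m(\nu,\pi)\le Cn^{-1/2}.
\end{equation}
Here $m=J$ in case (S) and $m=m_0$ in case (Z).

\emph{Case {\rm(S)}.} We have $\E|\hat\varphi(t)-\varphi_\nu(t)\varphi_F(t)|^2\le1/n$. By Markov's inequality, with probability at least $1-\delta$ the root mean square of this difference over the points $j/J$ is at most $(n\delta)^{-1/2}$. Since $\varphi_F$ is real, on this event
\[
D_n(\nu^\flat)\le(n\delta)^{-1/2}+W_1(\nu,\nu^\flat)\le\eps_n .
\]
On $[0,1/(2B)]$ we have $\varphi_F\ge\frac78\cos\frac12-\frac18>\frac12$. So every feasible $\pi$ has $\varrho_J(\nu,\pi)\le2(\eps_n+(n\delta)^{-1/2})$.

\emph{Case {\rm(Z)}.} The second moments of $X$, and of $e^{zX}$ for $|z|=R/2$, are bounded in terms of $R$ and $L$. So with probability at least $1-\delta$,
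\[
|\bar X-m_1(\nu)|+\|\hat M-M_\nu M_F\|_\circ\le C_{R,L}(n\delta)^{-1/2}.
\]
By Cauchy's estimates, the degree-$J$ Taylor polynomial of $1/M_F$ is an allowed choice of $V$. It is within $L2^{-J}\le L/n$ of $1/M_F$ on the circle. Hence $D_n(\nu^\flat)\le K_1(n\delta)^{-1/2}$ for a suitable $K_1=K_1(R,L)$. If $\pi$ is feasible with polynomial $V$, then $|m_1(\pi)-m_1(\nu)|$ and $\|M_\pi-M_\nu M_FV\|_\circ$ are at most $Cn^{-1/2}$. By Cauchy's formula, a function holomorphic near the disc $|z|\le R/2$ is bounded on $|z|\le R/4$ by twice its norm $\|\cdot\|_\circ$. Taking $H=M_FV$ proves \eqref{eq:good}.

Now apply Proposition~\ref{prop:blind} with $\eps=Cn^{-1/2}\ge1/N$. Because $\nu^\flat$ is feasible, $\hat b-\hat a\le b-a+\eps$. By part (a), the interval in step 2 contains $[a-\frac\gamma8,b+\frac\gamma8]$ and is contained in $[a-\frac{3\gamma}8,b+\frac{3\gamma}8]$. In particular it supports $\nu^\flat$, so $m_2(\hat\pi)\le m_2(\nu^\flat)\le m_2(\nu)+\eps$. Part (b) completes the proof.
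\end{proof}

\subsection{Adaptive rates}
\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Work on the event of Theorem~\ref{thm:moments}. The first $2k-1$ moments of $\hat\nu$ equal those of $\hat\pi$. Let $P$ be monic of degree $k$, with all roots in $[-1,1]$, and vanishing on the atoms of $\nu$. By \eqref{eq:gauss},
\[
0\le m_{2k}(\hat\pi)-m_{2k}(\hat\nu)\le\hat\pi(P^2)=\hat\pi(P^2)-\nu(P^2)\le Cn^{-1/2}.
\]
So the first $2k$ moments of $\hat\nu$ are within $Cn^{-1/2}$ of those of $\nu$. For large $n$, apply Proposition~\ref{prop:variance} with $\tau=0$. For the remaining $n$, increase $C$.
\end{proof}

\subsection{Unknown variance}
Lindsay's estimator is a pair $(\hat\nu,\hat\sigma)$, with $\hat\nu$ supported on $k$ real points, such that $\hat\nu*N(0,\hat\sigma^2)$ reproduces the first $2k$ empirical moments. Wu and Yang \cite[Section 4.2]{WY} prove that his algorithm returns such a pair almost surely when $n\ge2k-1$, $n>k$, and $X$ has a density.

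\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:variance}]
Taking $c$ small ensures $n\ge2k$. By Chebyshev's inequality, with probability at least $1-\delta$ the first $2k$ moments of $\hat\nu*N(0,\hat\sigma^2)$ and $\nu*N(0,\sigma^2)$ differ by at most $Cn^{-1/2}$. Remove the common factor $N(0,\min\{\sigma,\hat\sigma\}^2)$. This acts on the moments by a linear map with bounded coefficients. Put $\tau^2=|\hat\sigma^2-\sigma^2|$.

If $\hat\sigma\ge\sigma$, apply Proposition~\ref{prop:variance} with $\alpha=\hat\nu$, $\beta=\nu$ and $\eps=Cn^{-1/2}$.

If $\hat\sigma<\sigma$, we first truncate $\hat\nu$, as in \cite{WY}. The measure $\nu*g^\tau$ lies in $[-K,K]$ for some $K=K(k)\ge1$. Suppose that $\hat\nu$ has an atom outside $[-2K,2K]$. Let $y_1,\dots,y_l$ be its atoms in $[-K,K]$, so that $l\le k-1$. The polynomial
\[
p(x)=(x^2-K^2)\,x^{2(k-1-l)}\prod_{i\le l}(x-y_i)^2
\]
has degree $2k$ and bounded coefficients. It is nonpositive on $[-K,K]$, nonnegative on the atoms of $\hat\nu$, and at least $cx^{2k}$ for $|x|>2K$. Hence $\int_{|x|>2K}x^{2k}\,d\hat\nu\le Cn^{-1/2}$. Moving the atoms outside $[-2K,2K]$ to zero changes the first $2k$ moments by $O(n^{-1/2})$, and changes $\hat\nu$ by $O(n^{-1/2})$ in $W_1$. Apply Proposition~\ref{prop:variance} with $\alpha=\nu$ and with $\beta$ the modified measure. The stated bounds follow because $2k-(2s-1)=2k_0-1$.
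\end{proof}

\subsection{Small scales}
Symmetric noise hides the even cumulants of $U$. The $2k-1$ parameters must then be read from the odd ones, and this is the source of the order $4k-3$.

\begin{lemma}\label{lem:jacobian}
At almost every distribution with exactly $k$ atoms, the map from weights and atoms to $(\kappa_1,\kappa_3,\dots,\kappa_{4k-3})$ has an invertible derivative.
\end{lemma}

\begin{proof}
Use the coordinates $x_1$, $u_i=x_i-x_1$ and $w_i$, for $2\le i\le k$. The Jacobian determinant is a polynomial, so it suffices to show that it is not identically zero. Only $\kappa_1$ depends on $x_1$, with derivative one. For $j\ge2$, the cumulant $\kappa_j$ equals $\sum_{i\ge2}w_iu_i^j$ plus terms of degree at least two in $w$. Set every $w_i=t$ and take the $u_i$ distinct and positive. Up to sign, the determinant is $t^{k-1}(A+O(t))$, where $A$ is the determinant with rows $(u_i^j,\,ju_i^{j-1})_{i\ge2}$ for $j=3,5,\dots,4k-3$. If $A=0$, some nonzero polynomial $u^3p(u^2)$ with $\deg p\le2k-3$ has $k-1$ positive double roots. Then $p$ has $2k-2$ roots, which is impossible.
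\end{proof}

Let $\nu_0$ be such a distribution. If $\cN$ is small, three distances are comparable on it: $W_1$, the distance between parameter vectors, and the distance between these vectors of cumulants. The first two are comparable because the atoms stay apart and the weights stay bounded below.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:scale}]
We first claim that every signed measure $\xi$ with at most $2k^2$ atoms, all in $[-2,2]$, satisfies
\begin{equation}\label{eq:equiv}
\max_{0\le j<2k^2}|m_j(\xi)|\le C\|\varphi_\xi\|_{L^2[0,1/(2B)]} .
\end{equation}
Interpolating $f$ at the atoms shows that $|\xi(f)|$ is at most $C\|f\|_{C^{2k^2}[-2,2]}$ times the left side. If \eqref{eq:equiv} failed, a normalized sequence would therefore have a nonzero weak-$*$ limit, with compact support, whose Fourier transform vanishes on an interval. This is impossible, since that transform is entire.

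Let the truth be $\nu^\lambda$. Choose $\hat\nu\in\cN$ to minimize $\|\im(\hat\varphi\,\overline{\varphi_{\hat\nu^\lambda}})\|_{L^2[0,1]}$. As in the proof of Theorem~\ref{thm:moments}, with probability at least $1-\delta$ the function $\im(\varphi_{\nu^\lambda}\overline{\varphi_{\hat\nu^\lambda}})$ has norm at most $Cn^{-1/2}$ in $L^2[0,1/(2B)]$. Let $\mu$ be the convolution of $\nu$ with the reflection of $\hat\nu$. Applying \eqref{eq:equiv} to $\xi=(\mu^\lambda-\check\mu^\lambda)/2$ gives
\[
|m_j(\mu)|\le C\lambda^{-(4k-3)}n^{-1/2}\qquad\text{for odd }j\le4k-3 .
\]
An odd cumulant is a polynomial in the moments in which every term contains an odd moment. So the same bound holds for $\kappa_j(\mu)=\kappa_j(\nu)-\kappa_j(\hat\nu)$, and hence for $W_1(\nu,\hat\nu)$. Also $W_1(\nu,\hat\nu)\le2$. Dilation multiplies $W_1$ by $\lambda$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We use Le Cam's two-point method. If two models have $\chi^2$-divergence at most $c/n$, with $c$ small, their $n$-fold products are within $1/4$ in total variation. Under one of them, any estimator then errs by at least half the distance between the two parameters with probability at least $3/8>\delta$.

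Let $\Phi(x)=(x^j/\sqrt{j!})_{j\ge0}\in\ell^2$, so that $\|\Phi^{(r)}(x)\|\le C_re^{x^2}$. The moment bound on the $\chi^2$-divergence in \cite[Section 8.3]{WY}, applied after centering, states that
\begin{equation}\label{eq:chi}
\chi^2\bigl(\alpha*N(0,1)\,\|\,\beta*N(0,1)\bigr)\le e^{\operatorname{Var}(\beta)/2}\Bigl\|\int\Phi\bigl(x-m_1(\beta)\bigr)\,d(\alpha-\beta)(x)\Bigr\|^2 .
\end{equation}
We use it only for finitely supported measures and their convolutions with a Gaussian of small variance.

\paragraph{Known noise.}
We prove Theorem~\ref{thm:rates}(b) by the construction of \cite{HK,WY}. Give the point $ih$ the weight $2^{2-2s}\binom{2s-1}{i}$, for $0\le i\le2s-1$. The even and the odd indices define two distributions with $s$ atoms each and the same first $2s-2$ moments. Replace the smallest atom of $\nu_0$ by a copy of one or the other, translated to that atom and carrying its weight. For small $h$, both resulting measures belong to $\cK\cap\cC$, and their $W_1$ distance is at least $ch$. By Taylor's theorem and \eqref{eq:chi}, the divergence between the two mixtures is at most $Ch^{4s-2}$. Take $h=cn^{-1/(4s-2)}$.

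\paragraph{No isolated atom.}
For Theorem~\ref{thm:rates}(c), fix a small $h>0$. The measure $\nu_0*b_h$ has $2k_0\le k$ atoms, satisfies the stated constraints, and is at distance $h$ from $\nu_0$. Both $N(0,1)$ and $b_h*N(0,1)$ belong to $\cF$. By Example~\ref{ex:fail}, the minimax error is at least $h/2$ for every $n$.

\paragraph{Unknown variance.}
Both lower bounds in Theorem~\ref{thm:variance} come from one lemma.

\begin{lemma}\label{lem:pair}
Let $\alpha$ have at most $k$ atoms in $[0,k]$, let $0<\tau\le1$ and $0<\lambda\le1/4$, and let $\beta$ be the $k$-point Gauss quadrature of $\mu=\alpha*N(0,\tau^2)$. For every monic $P$ of degree $k$,
\[
\chi^2\bigl(\alpha^\lambda*N(0,1+\lambda^2\tau^2)\,\|\,\beta^\lambda*N(0,1)\bigr)\le C_k\bigl(\lambda^{2k}\mu(P^2)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
The atoms $y_i$ of $\beta$ lie in the hull of $\alpha*g^\tau$, so they are bounded by $C_k$. Put $f(x)=\Phi(\lambda(x-m_1(\beta)))$. Since $\mu$ and $\beta$ agree on polynomials of degree below $2k$, Newton's formula gives
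\[
\mu(f)-\beta(f)=\int f[y_1,y_1,\dots,y_k,y_k,x]\,P_*(x)^2\,d\mu(x).
\]
At $x=u+\tau G$, with $u$ an atom of $\alpha$, the divided difference has norm at most $C\lambda^{2k}e^{G^2/4}$. All norms on polynomials of degree at most $k$ are equivalent, so $\E[p(G)^2e^{G^2/4}]\le C\,\E[p(G)^2]$ for such $p$. Thus $\|\mu(f)-\beta(f)\|\le C\lambda^{2k}\mu(P_*^2)$. Now use \eqref{eq:gauss} and \eqref{eq:chi}.
\end{proof}

We take $\lambda=4k\gamma$. In both applications, $\alpha$ has mass at least $\theta=\theta(k)>0$ within $1/8$ of each of the integers $0,\dots,k_0-1$, and $\tau$ is small. Let us check that then $\alpha^\lambda,\beta^\lambda\in\cC$. A polynomial $P$ with bounded roots that vanishes on the atoms of $\alpha$ has $\mu(P^2)\le C\tau^2$. So \eqref{eq:gauss} and Lemma~\ref{lem:smooth} give $W_1(\alpha,\beta)\le C\tau^{1/k}$. Hence both measures have mass at least $\theta/2$ within $1/4$ of each of these integers. Between two consecutive such neighborhoods, each measure has an atom-free gap of length at least $1/(4k)$. Cutting at these gaps gives the required clusters, provided that $\omega\le\theta/2$ and $\gamma$ is small enough for the dilated measures to lie in $[-1,1]$.

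\emph{The variance.} Let $\alpha$ be uniform on $\{0,\dots,k_0-1\}$ and $P(x)=x^{k-qk_0}\prod_{l=0}^{k_0-1}(x-l)^q$. Then $\mu(P^2)\le C\tau^{2q}$. Choose $\tau^{2q}=cn^{-1/2}\lambda^{-2k}$. The two variances differ by $\lambda^2\tau^2$, which has the claimed order.

\emph{The mixing distribution.} For small $h$, let
\[
\alpha=\frac\theta s\sum_{i=0}^{s-1}\delta_{ih}+\frac{1-\theta}{k_0-1}\sum_{l=1}^{k_0-1}\delta_l,\qquad \tau^2=h^{2s-1}.
\]
This measure has exactly $k$ atoms $x_1=0,x_2,\dots,x_k$. We claim that $W_1(\alpha,\beta)\ge ch$ for a suitable $\theta=\theta(k)$. Let $y_i$ be an atom of $\beta$ nearest to $x_i$. The weights of $\alpha$ are bounded below, so it suffices to prove $\max_i|x_i-y_i|\ge ch$. We may assume that this maximum is below $h/3$. Then the $y_i$ are distinct, so they are all the atoms of $\beta$. Put
\[
p(x)=\prod_{i=1}^k(x-x_i)\prod_{i=2}^k(x-y_i).
\]
As $h\to0$, $p$ tends to $p_0(x)=x^{2s-1}\prod_{l=1}^{k_0-1}(x-l)^2$, and $p_0''(l)\ge2$ for $1\le l<k_0$. Fix $\theta$ so small that $\alpha(p'')\ge1$ for all small $h$. Since $p$ has degree $2k-1$ and $\alpha(p)=0$,
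\[
\beta(p)=\mu(p)=\tfrac12\tau^2\alpha(p'')+O(\tau^4)\ge\tfrac14h^{2s-1}.
\]
On the other hand, $|\beta(p)|\le|p(y_1)|\le C|y_1-x_1|h^{2s-2}$. This proves the claim.

Apply Lemma~\ref{lem:pair} with $P=\prod_i(x-x_i)$ and $h^{2s-1}=cn^{-1/2}\lambda^{-2k}$. The resulting lower bound $c\lambda h$ has the claimed order. This completes the proof of Theorem~\ref{thm:variance}.

\paragraph{Small scales.}
We prove the lower bound in Theorem~\ref{thm:scale}. Let $t=c\min\{1,\lambda^{-(4k-3)}n^{-1/2}\}$. By Lemma~\ref{lem:jacobian} and the inverse function theorem, there is $\nu\in\cN$ whose odd cumulants of order below $4k-3$ equal those of $\nu_0$, and with $\kappa_{4k-3}(\nu)=\kappa_{4k-3}(\nu_0)+t$. Then $W_1(\nu,\nu_0)$ is of order $t$. The odd cumulants of $\mu=\nu_0*\check\nu$ vanish below order $4k-3$, and hence so do its odd moments. Put
\[
\alpha=\nu_0*(\nu*\check\nu)=\nu*\mu,\qquad \beta=\nu*\frac{\mu+\check\mu}2 .
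\]
These measures lie in $[-3,3]$, share all moments of order below $4k-3$, and satisfy $W_1(\alpha,\beta)\le W_1(\nu,\nu_0)\le Ct$. Their $j$th moments about $m_1(\beta)$ therefore differ by at most $C^jt$. By \eqref{eq:chi},
\[
\chi^2\bigl(\alpha^\lambda*N(0,1)\,\|\,\beta^\lambda*N(0,1)\bigr)\le C\sum_{j\ge4k-3}\frac{(C\lambda)^{2j}t^2}{j!}\le C\lambda^{8k-6}t^2 .
\]
The first mixture is $\nu_0^\lambda$ with noise $(\nu*\check\nu)^\lambda*N(0,1)$. The second is $\nu^\lambda$ with noise $(\frac{\mu+\check\mu}2)^\lambda*N(0,1)$. Both noise laws belong to $\cS(4)$. The two-point method gives the lower bound $c\lambda t$.

\section{Extensions and discussions}\label{sec:discuss}

\subsection{Explicit constants}
Proposition~\ref{prop:blind} is proved by compactness. We therefore have no explicit bounds on the constant $C$, the radius $r$, or the required size of $R$ in Theorem~\ref{thm:moments}, and $k$ is fixed throughout. Theorem~\ref{thm:scale} gives the sharp dependence on scale, but only locally, for $k=k_0$, and with a non-convex estimator. We do not know whether Algorithm~\ref{algo:main} attains that dependence.

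\subsection{Multiple dimensions}
Symmetry of the noise, and absence of zeros of its transform, are inherited by one-dimensional projections. The moments of a multivariate $\nu$ up to any fixed order are linear functions of the moments of finitely many projections. Theorem~\ref{thm:moments} thus applies whenever enough projections satisfy its hypotheses. The optimal dependence on the dimension, known for Gaussian noise \cite{DWYZ}, is not addressed here.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:divide}}\label{sec:pf-div}
Let $Q$ be entire, and suppose that for some $a'\le b'$ and $\ell\ge0$,
\[
|Q(z)M_\nu(z)|\le C(1+|z|)^\ell\exp\bigl(\max\{a'\re z,\ b'\re z\}\bigr).
\]
We claim that
\begin{equation}\label{eq:growth}
|Q(z)|\le C(1+|z|)^\ell\cdot
\begin{cases}
e^{(b'-b)\re z},&\re z\ge0,\\
e^{(a'-a)\re z},&\re z\le0.
\end{cases}
\end{equation}
For $T$ large, the extreme terms of $M_\nu$ dominate outside the strip $|\re z|<T$. That is, $|M_\nu(z)|\ge ce^{b\re z}$ for $\re z\ge T$, and $|M_\nu(z)|\ge ce^{a\re z}$ for $\re z\le-T$. This gives \eqref{eq:growth} there.

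For $z$ in the strip, the function $v\mapsto M_\nu(z+v)$ has the form $\sum_ic_ie^{x_iv}$, with every $|c_i|$ bounded above and away from zero. Such functions form a compact family of nonzero entire functions. Each has a circle $|v|=\rho$, with $\rho\in[1,2]$, on which it does not vanish. By compactness, the circle can be chosen so that the modulus on it is at least a fixed $c>0$. On this circle $|Q(z+v)|\le C(1+|z|)^\ell$, and the maximum principle gives \eqref{eq:growth} at $z$.

For (i), let $\pi$ be supported on $[a',b']$, and take $Q=M_\pi/M_\nu$ and $\ell=0$. Since $b'-a'\le b-a$, the function $Q(z)e^{-(b'-b)z}$ is bounded. By Liouville's theorem it equals $Q(0)=1$. So $\pi$ is a translate of $\nu$, and equality of the means gives $\pi=\nu$.

For (ii), we use the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}. It says that an entire function is the transform of a generalized function supported on $[a',b']$ exactly when it satisfies the first displayed bound for some $\ell$. By \eqref{eq:growth}, $Q=M_\Delta/M_\nu$ satisfies $|Q(z)|\le C(1+|z|)^\ell e^{\eta|\re z|}$. Hence $Q=M_S$ with $S$ supported on $[-\eta,\eta]$.\qed

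\subsection{Proof of Proposition~\ref{prop:blind}}
Suppose that the proposition fails. Then for every $i$ there are an index $m\ge i$, a number $\eps_i\le1/i$, a measure $\nu_i\in\cA$ with $W_1(\nu_i,\nu_0)\le1/i$, and a distribution $\pi_i$ with $\varrho_m(\nu_i,\pi_i)\le\eps_i$, such that (a) fails or (b) fails with $C=i$. We pass to subsequences freely, and assume that the same part fails for all $i$. In this proof $[a,b]$ is the hull of $\nu_0$. The hulls of $\nu_i$ converge to $[a,b]$, because their endpoints have weight at least $\omega$.

Put $d_i=1$ if (a) fails. If (b) fails, put $d_i=\max_{j\le2k}|m_j(\pi_i)-m_j(\nu_i)|$, so that $d_i>i\eps_i$. In both cases $\eps_i/d_i\to0$. Let
\[
\Delta_i=(\pi_i-\nu_i)/d_i .
\]
By Lemma~\ref{lem:smooth}, these measures are bounded in the dual of $C^{2k}[-1,1]$. So we may assume that they converge weak-$*$ to a generalized function $\Delta$. The transforms $M_{\Delta_i}$ are locally bounded, and hence converge to $M_\Delta$ locally uniformly. Clearly $\Delta(1)=0$.

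\medskip\noindent\emph{Step 1: $M_\Delta/M_{\nu_0}$ is entire, and $\Delta(x)=0$.}
In case (S),
\[
\im(\varphi_{\nu_i}\overline{\varphi_{\pi_i}})/d_i=\im(\varphi_{\nu_i}\overline{\varphi_{\Delta_i}})\longrightarrow\im(\varphi_{\nu_0}\overline{\varphi_\Delta})
\]
uniformly on $[0,1]$. The Riemann sums $(\varrho_m/d_i)^2$ tend to zero, so the limit vanishes on $[0,1/(2B)]$. By analytic continuation,
\begin{equation}\label{eq:reflect}
M_{\nu_0}(z)M_\Delta(-z)=M_{\nu_0}(-z)M_\Delta(z),\qquad z\in\bbC .
\end{equation}
At a zero $z_0$ of $M_{\nu_0}$ we have $M_{\nu_0}(-z_0)\ne0$. So $M_\Delta$ vanishes at $z_0$ to at least the same order. Differentiating \eqref{eq:reflect} at zero gives $\Delta(x)=0$.

In case (Z), the first term of $\varrho_m$ gives $\Delta(x)=0$. The second gives functions $H_i$, holomorphic on growing discs, such that
\[
M_{\Delta_i}-M_{\nu_i}\cdot\frac{H_i-1}{d_i}\longrightarrow0
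\]
locally uniformly. On any circle centered at the origin that avoids the zeros of $M_{\nu_0}$, the functions $(H_i-1)/d_i$ therefore converge uniformly. By the maximum principle they converge inside it to a holomorphic $Q$, and $M_\Delta=M_{\nu_0}Q$ there. Such circles can be arbitrarily large.

\medskip\noindent\emph{Step 2: part (a).}
Here $\pi=\nu_0+\Delta$ is the weak limit of $\pi_i$. We may assume that the intervals $[a_i',b_i']$ converge. Their limit $[a',b']$ supports $\pi$ and has length at most $b-a$. By Step 1 and Lemma~\ref{lem:divide}(i), $\pi=\nu_0$. Hence $[a',b']=[a,b]$, and (a) holds for large $i$. This is a contradiction.

\medskip\noindent\emph{Step 3: part (b).}
Here $\max_{j\le2k}|\Delta(x^j)|=1$ and $\Delta(x^2)\le0$. Also $\Delta$ is supported on $[a-\frac{3\gamma}8,b+\frac{3\gamma}8]$. By Step 1 and Lemma~\ref{lem:divide}(ii),
\[
\Delta=\nu_0*S,\qquad \operatorname{supp}S\subset[-\tfrac{3\gamma}8,\tfrac{3\gamma}8].
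\]
From $\Delta(1)=\Delta(x)=0$ we get
\begin{equation}\label{eq:Smoments}
S(1)=S(x)=0,\qquad S(x^2)=\Delta(x^2)\le0 .
\end{equation}

Let $u_i$ be the isolated atom of $\nu_i$, and assume $u_i\to u$. Then $u$ is an atom of $\nu_0$ of weight $w\ge\omega$, at distance at least $\gamma$ from the others. Let $f\ge0$ be smooth with compact support in $(u-\gamma,u+\gamma)$. For large $i$, the function $(x-u_i)^2f(x)$ vanishes on all atoms of $\nu_i$, so
\[
\Delta_i\bigl((x-u_i)^2f\bigr)=\pi_i\bigl((x-u_i)^2f\bigr)/d_i\ge0 .
\]
These functions converge in $C^{2k}$, and therefore $\Delta((x-u)^2f)\ge0$.

On the interval $|x-u|<5\gamma/8$, the other atoms of $\nu_0$ do not contribute to $\nu_0*S$. So $\Delta$ equals $w$ times the translate of $S$ by $u$ there, and this interval contains the whole support of that translate. It follows that $x^2S$ is a nonnegative generalized function, that is, a positive measure. Its total mass is $S(x^2)\le0$, so $x^2S=0$. Thus $S$ is a linear combination of $\delta_0$ and $\delta_0'$, and \eqref{eq:Smoments} forces $S=0$. Then $\Delta=0$, which is a contradiction.\qed

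\subsection{Proof of Proposition~\ref{prop:variance}}
We need a local version of the comparison between two atomic measures.

\begin{lemma}\label{lem:local}
Let $\alpha,\beta$ be distributions on $\bbR$ with at most $k$ atoms each. Suppose that each has at most $s$ atoms in any interval of length $1/4$. Let $0<\zeta\le1$, and suppose that
\[
|\alpha(\psi)-\beta(\psi)|\le\zeta\max_{1\le j\le2k}\|\psi^{(j)}\|_\infty
\]
for all smooth $\psi$. Then $W_1(\alpha,\beta)\le C_k\zeta^{1/(2s-1)}$.
\end{lemma}

\begin{proof}
Cut the union of the supports at every gap longer than $1/(8k)$. Each resulting group $\Gamma$ has diameter below $1/4$, and hence at most $2s$ points. Choose smooth cutoffs $\chi_\Gamma$ that equal one on $\Gamma$, are supported within $1/(20k)$ of its hull, and have derivatives up to order $2k$ bounded by $C_k$. Their supports are disjoint.

Let $f$ be 1-Lipschitz, and let $p_\Gamma$ be the polynomial of least degree that interpolates $f_h-f_1$ on $\Gamma$. By \eqref{eq:mollify}, its Newton coefficients are at most $Ch^{2-2s}$. So $\psi=f_1+\sum_\Gamma\chi_\Gamma p_\Gamma$ equals $f_h$ on both supports, and its derivatives of orders $1,\dots,2k$ are at most $Ch^{2-2s}$. Hence $|\alpha(f)-\beta(f)|\le2h+C\zeta h^{2-2s}$. Take $h=\zeta^{1/(2s-1)}$.
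\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
We may assume $\eps>0$. Put $\mu=\alpha*N(0,\tau^2)$, and let $P$ be the monic polynomial with a simple root at each atom of $\beta$. Then $\mu(P^2)\le C\eps$. For every monic $p$ of degree $j\le k$ and every $u\in\bbR$,
\begin{equation}\label{eq:monic}
\E\bigl[p(u+\tau G)^2\,\mathbf 1\{|G|\le1\}\bigr]\ge c\tau^{2j},
\end{equation}
because for $\tau>0$ the polynomial $\tau^{-j}p(u+\tau\,\cdot)$ is also monic. Taking $p=P$ gives $\tau\le C\eps^{1/(2k)}$. Lemma~\ref{lem:smooth} gives $W_1(\mu,\beta)\le C\eps^{1/(2k)}$. Since $W_1(\alpha,\mu)\le\tau$, both $\tau$ and $W_1(\alpha,\beta)$ are at most $C\gamma\zeta^{1/(2k)}$.

The measure that belongs to $\cC$ has an atom of weight at least $\omega/k$ in each cluster. Call these atoms $z_1,\dots,z_{k_0}$. For small $\zeta$ we have $\tau\le\gamma/16$, and both $\alpha$ and $\beta$ have mass at least $\omega/(2k)$ within $\gamma/16$ of each $z_l$. The intervals $I_l=[z_l-\gamma/4,z_l+\gamma/4]$ are at least $\gamma/2$ apart. Let $j$ be the least number of atoms of $\beta$ in one of them, say $I_1$. Then $1\le j\le q$.

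Let $p$ be the monic factor of $P$ whose roots lie in $I_1$. For $|x-z_1|\le\gamma/8$ we have $|P(x)|\ge(\gamma/8)^{k-j}|p(x)|$. Applying \eqref{eq:monic} at the atoms of $\alpha$ within $\gamma/16$ of $z_1$ gives $\gamma^{2(k-j)}\tau^{2j}\le C\eps$. That is,
\begin{equation}\label{eq:tau}
\tau\le C\gamma\zeta^{1/(2j)} .
\end{equation}
Since $j\le q$, this proves the first claim. For the second we distinguish two cases.

\emph{Case $j=1$.} Let $\psi$ have derivatives of orders $1,\dots,2k$ bounded by one, and put $f(x)=\psi(x/\gamma)$. Lemma~\ref{lem:smooth} gives $|\mu(f)-\beta(f)|\le C\zeta$. By \eqref{eq:tau}, $|\mu(f)-\alpha(f)|\le\tau^2/(2\gamma^2)\le C\zeta$. An interval of length $\gamma/4$ misses at least $k_0-1$ of the $I_l$, so it contains at most $s$ atoms of each of $\alpha$ and $\beta$. Lemma~\ref{lem:local}, applied to $\alpha^{1/\gamma}$ and $\beta^{1/\gamma}$, gives the claim.

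\emph{Case $j\ge2$.} Now an interval of length $\gamma/4$ contains at most $t=k-j(k_0-1)$ atoms of $\beta$. We have $j\le t$ because $jk_0\le k$, and $t\le s-1$ because $j,k_0\ge2$.

Let $f$ be 1-Lipschitz and $h\le\gamma$. The divided differences of $f_h$ of orders $1,\dots,2t$ are at most $Ch^{1-2t}$. An admissible list of order $i>2t$ contains at least $2t+1$ of the doubled atoms of $\beta$, so its extreme nodes are more than $\gamma/4$ apart. Deleting either extreme node leaves an admissible list. By the recursion for divided differences, those of order $i$ are at most $Ch^{1-2t}\gamma^{2t-i}$. Lemma~\ref{lem:smooth} now gives
\[
W_1(\mu,\beta)\le2h+C\eps h^{1-2t}\gamma^{2t-2k}.
\]
Take $h=\gamma\zeta^{1/(2t)}$. Together with \eqref{eq:tau} and $j\le t$, this yields $W_1(\alpha,\beta)\le C\gamma\zeta^{1/(2t)}$. The claim follows because $2t<2s-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}
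(a) For real $\theta$, let $\nu_\theta$ have the atoms of $\nu$ and weights proportional to $w_ie^{\theta x_i}$. Its transform is $M_\nu(z+\theta)/M_\nu(\theta)$. So $\nu_\theta$ fails to be reflection-free only if $2\theta$ is the sum of two zeros of $M_\nu$, which happens for countably many $\theta$. In the coordinates $\log(w_i/w_1)$, the curves $\theta\mapsto\nu_\theta$ are parallel lines. The exceptional set of weights is measurable, being the projection of a $\sigma$-compact set. By Fubini's theorem it is null.

If the largest atom has weight above $1/2$, then $M_\nu$ has no zero with $\re z\ge0$. So $z$ and $-z$ cannot both be zeros. The smallest atom is treated in the same way.

(b) Let $\Omega$ be the set of distributions on $\bbR$ with at most $k$ atoms, regarded as the disjoint union of the parameter spaces for $1,\dots,k$ ordered atoms. Following \cite{HWH}, write $\nu\sim\nu'$ if $\nu*\check\nu'$ is symmetric about zero. This means that $\varphi_\nu$ and $\varphi_{\nu'}$ have the same argument near zero, so it is an equivalence relation. It is semialgebraic, since it asserts the equality of two measures with at most $k^2$ atoms each. If $\nu*F=\nu'*F'$ with $F$ and $F'$ symmetric, then $\nu\sim\nu'$, because $\varphi_F$ and $\varphi_{F'}$ are positive near zero.

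Let $\nu$ be reflection-free and $\nu'\sim\nu$. Then the means agree, and $M_\nu(z)M_{\nu'}(-z)=M_\nu(-z)M_{\nu'}(z)$. As in \eqref{eq:reflect}, $M_{\nu'}/M_\nu$ is entire. By Lemma~\ref{lem:divide}(i), either $\nu'=\nu$ or $\nu'$ has a strictly longer hull. So $\nu$ is the unique member of its class with the shortest hull.

Let $E\subset\Omega$ consist of the measures that are not the unique shortest member of their class. This set is semialgebraic. By (a) and Fubini's theorem, its part with exactly $k$ atoms is null, so $\dim E\le2k-2$. Suppose that $\nu\notin E$ and $\nu'\sim\nu$ with $\nu'\ne\nu$. Then $\nu'\in E$, and $\nu$ is the image of $\nu'$ under the map that selects the unique shortest member of a class, where one exists. This map is semialgebraic, and semialgebraic maps do not increase dimension \cite[Section 2.8]{BCR}. Hence all $\nu$ with a partner $\nu'\ne\nu$ lie in a semialgebraic set of dimension at most $2k-2$.

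Outside this set, $\nu*F=\nu'*F'$ implies $\nu'=\nu$. Then $F'=F$, because $\varphi_\nu$ has only isolated zeros.\qed

\end{document}
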